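# Which Perturbed Learning Automata Converge in Every Potential Game?

Claude

*Autonomous unpublished manuscript*

**Abstract—** A perturbed learning automaton updates a probability vector by linear reward-inaction and plays a mixture of this vector with the uniform distribution. The mixing weight is a function of the agent's own vector. We ask which such functions work in all potential games with positive payoffs, for step sizes $1/(k^\nu+1)$ with $1/2<\nu\le1$. Fix the number of actions and the weight $\lambda\in(0,1)$ used at the vertices of the simplex. Among Lipschitz functions with values in $[0,1)$, exactly one works: the least weight that keeps the *product* of the action probabilities above a threshold. Under this rule, almost surely, the potential converges and all limit points of play are approximate Nash equilibria. For $\nu>2/3$, play converges to a point. For every other function there is a potential game in which, with probability as close to one as desired, the potential oscillates forever and some agent infinitely often does worse than uniform random play.

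## I. INTRODUCTION

Reward-inaction learning requires an agent to observe only its own actions and payoffs. In a potential game its mean dynamics climb the potential, but the stochastic process may lock into an action profile that is not a Nash equilibrium. Chasparis, Shamma and Rantzer [1], [2] remove this defect by mixing in the uniform distribution, with a weight that depends only on the agent's own state. Their *local perturbation function* is a quadratic that is active near the vertices of the simplex. It replaces the constant weight of [3].

The convergence theorem of [1] fixes the game and then takes the perturbation small. It also assumes that the vertices are the only boundary stationary points of the unperturbed dynamics. This excludes every game that has a $2\times2$ coordination game as a proper subgame. Later work [4] treats constant step sizes through stochastic stability. An agent that knows nothing about the game, however, must choose its perturbation first. We therefore ask: *which local perturbation functions give convergence in every potential game?*

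For each number of actions and each size of perturbation, there is exactly one such Lipschitz function (Theorem 7.2). We call it the product rule. It needs no genericity or smallness assumption. Convergence here refers to the potential when $1/2<\nu\le1$, and also to the strategies when $\nu>2/3$. The product rule has a kink, so every differentiable perturbation function fails in some game. The general counterexample depends on the function and may have many agents. For the functions of [1] and [3], we also give a single six-agent game in which the state almost surely has no limit, for all small perturbations.

The closest earlier results are the following. Update rules that improve the expected payoff of a single agent at every step are characterized in [5], [6]. Here the update is fixed, the unknown is the map from state to play, and only an asymptotic property is assumed. For the selection-mutation equation, Hofbauer [7] found a Lyapunov function when mutation rates depend only on the target, and limit cycles for other rates. Constant uniform mutation is on the convergent side of that result, whereas a constant perturbation fails here. Other payoff-based algorithms are known to approach approximate equilibria of potential games, e.g., [8]. The contribution of this paper is to identify the product rule and prove that it is unique.

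Several tools are borrowed. The Lyapunov function of Section V is adapted from the normal-map merit function used in [9], and the Łojasiewicz argument follows [9], [10]. The work integral of Section VI comes from the theory of counterclockwise systems [11], applied to population games in, e.g., [12]. The converse theorems of [13], [14] derive linear instability in contractive games from a failure of passivity. We need a persistent oscillation of the stochastic process, built only from agents that use the given rule.

Sections II–IV give the terminology, the scheme and the background results. Section V proves convergence under the product rule. Section VI shows that every other rule can do negative work, and Section VII turns this into an oscillation. Section VIII gives the six-agent example, and Section IX concludes.

*Notation:*

- $\Delta(m)$ is the probability simplex, with vertices $e_j$ and barycenter $\bar e=\mathbf 1/m$.
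- $\pi(x)=\prod_jx_j$. For $x\ne\bar e$, it increases strictly along the segment from $x$ to $\bar e$.
- $x\circ y$ and $x/y$ are taken entrywise, and $y^\pm=\max(\pm y,0)$.
- $|x|$ is the Euclidean norm and $|x|_\infty$ the maximum norm.
- $c$ and $C$ are positive constants that may change from line to line.

## II. TERMINOLOGY

*1) Game:* There are $n$ agents. Agent $i$ has $m_i\ge2$ actions, identified with the vertices of $\Delta(m_i)$, and receives the payoff $R_i(\alpha)$ at the action profile $\alpha$. All payoffs are strictly positive.

*2) Strategies:* Let $\mathbf\Delta=\prod_i\Delta(m_i)$. For $\sigma\in\mathbf\Delta$, the expected payoff of action $j$ of agent $i$ is $U_{ij}(\sigma)$, and $u_i(\sigma)=\sigma_i^TU_i(\sigma)$. A sequence $\sigma(k)$ is *expedient* if, in the limit, no agent does worse than uniform random play:
$$\liminf_{k\to\infty}\,[u_i(\sigma(k))-\bar e^TU_i(\sigma(k))]\ge0\quad\text{for all }i.$$

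*3) Potential:* The game has *potential* $f$ if, for each $i$, the difference $R_i(\alpha)-f(\alpha)$ does not depend on $\alpha_i$. We extend $f$ multilinearly. Along any Lipschitz curve in $\mathbf\Delta$,
$$\frac{d}{dt}f(\sigma)=\sum_iU_i(\sigma)^T\dot\sigma_i.\tag{1}$$
Derivatives along Lipschitz curves are understood almost everywhere.

## III. PERTURBED LEARNING AUTOMATA

### A. The scheme

Agent $i$ holds a state $x_i(k)\in\Delta(m_i)$. The agents draw their actions $\alpha_i(k)$ independently from the strategies $\sigma_i(k)=\phi_i(x_i(k))$, and update
$$x_i(k+1)=\Pi_\Delta\big[x_i(k)+\epsilon(k)R_i(\alpha(k))(\alpha_i(k)-x_i(k))\big].\tag{2}$$
Here $\epsilon(k)=1/(k^\nu+1)$ with $\nu\in(1/2,1]$. The projection $\Pi_\Delta$ onto the simplex is inactive once $\epsilon(k)R_i\le1$.

**Definition 3.1 (Perturbation function):** A perturbation function of size $\lambda\in(0,1)$ is a Lipschitz map $\zeta:\Delta(m)\to[0,1)$ that equals $\lambda$ at every vertex. An agent that uses $\zeta$ plays
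$$\phi(x)=(1-\zeta(x))x+\zeta(x)\bar e.$$

Examples are the constant $\zeta\equiv\lambda$ of [3] and the function of [1],
$$\zeta(x)=\lambda\Big(\frac{(|x|_\infty-\beta)^+}{1-\beta}\Big)^2,\qquad\tfrac12<\beta<1.\tag{3}$$
Whenever $\sigma=\phi(x)$ has positive entries,
$$\frac x\sigma=\frac{\mathbf 1-\zeta(x)\,\bar e/\sigma}{1-\zeta(x)}.\tag{4}$$

### B. The product rule

Let $\pi_\lambda=(1-\lambda+\lambda/m)(\lambda/m)^{m-1}$ and $K=\{\sigma\in\Delta(m):\pi(\sigma)\ge\pi_\lambda\}$. This is a compact convex neighborhood of $\bar e$ in the relative interior of the simplex. The *product rule* of size $\lambda$ is
$$\zeta^\star(x)=\min\{z\ge0:(1-z)x+z\bar e\in K\}.$$
If $\Gamma$ is the gauge of $K-\bar e$, then $\zeta^\star(x)=1-1/\max(1,\Gamma(x-\bar e))$. Hence $\zeta^\star$ is Lipschitz and less than one. The choice of $\pi_\lambda$ gives $\zeta^\star(e_j)=\lambda$. For two actions, the rule clips the probabilities to $[\lambda/2,1-\lambda/2]$.

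## IV. BACKGROUND CONVERGENCE ANALYSIS

### A. Mean-field dynamics

An agent in state $x$ that faces the payoff vector $U\ge0$ has mean velocity
$$G(x,U)=\phi(x)\circ U-(\phi(x)^TU)\,x.\tag{5}$$
This field leaves the simplex forward invariant. Once the projection is inactive, (2) reads
$$x(k+1)=x(k)+\epsilon(k)[g(x(k))+\xi(k)],$$
where $g_i(x)=G(x_i,U_i(\phi(x)))$ is Lipschitz and $\xi$ is a bounded martingale difference sequence.

### B. Auxiliary results

The first result is the usual Gronwall estimate of the ODE method (cf. [15, Section 4]).

**Proposition 4.1 (Tracking):** *Let a field $g$ be bounded by $L$ and $L$-Lipschitz in some norm, with a semiflow $\Phi$ on $\mathbf\Delta$. Let $x(k+1)=x(k)+\gamma_k[g(x(k))+\xi(k)+d(k)]$ stay in $\mathbf\Delta$, with $\gamma_k>0$ nonincreasing. If $t=\sum_{l=k_0}^{k-1}\gamma_l\le T$, then*
$$\|x(k)-\Phi_t(x(k_0))\|\le C(L,T)\Big(\gamma_{k_0}+\sup_l\|d(l)\|+\max_{k_0\le j<k}\Big\|\sum_{l=k_0}^{j}\gamma_l\xi(l)\Big\|\Big).$$

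**Proposition 4.2 (Łojasiewicz inequality, from Theorem 3.1 in [16]):** *Let $f$ be a polynomial and $\mathbf K$ a compact convex semialgebraic set with normal cones $N_{\mathbf K}$. If $\nabla f(\sigma^*)\in N_{\mathbf K}(\sigma^*)$, then there is $\theta\in(0,1)$ such that, for $\sigma\in\mathbf K$ near $\sigma^*$,*
$$|f(\sigma)-f(\sigma^*)|^\theta\le C\operatorname{dist}(\nabla f(\sigma),N_{\mathbf K}(\sigma)).$$

**Proposition 4.3 (Unstable points, from Theorem 1 in [17]):** *Let $x^*$ be an interior, hyperbolic and linearly unstable zero of $g$, near which $g$ is smooth. Suppose that $\mathbb E[(w^T\xi(k))^+\mid x(k)]\ge c$ for all unit tangent vectors $w$ whenever $x(k)$ is near $x^*$. Then $\mathbb P[x(k)\to x^*]=0$.*

## V. CONVERGENCE UNDER THE PRODUCT RULE

**Lemma 5.1 (Geometry of the product rule):** *Let $\zeta=\zeta^\star$ and $\sigma=\phi(x)$.*

*a) $(x/\sigma)^T\sigma'\le1$ for all $\sigma'\in K$. That is, $x/\sigma\in N_K(\sigma)$.*

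*b) Along any Lipschitz curve $x(t)$, we have $(x/\sigma)^T\dot\sigma=0$ and $(\dot x/\sigma)^T\dot\sigma\ge|\dot\sigma|^2$.*

*Proof:* a) If $\zeta(x)=0$, then $x/\sigma=\mathbf 1$. Otherwise $\pi(\sigma)=\pi_\lambda$, and the arithmetic-geometric mean inequality gives $(\bar e/\sigma)^T\sigma'\ge(\pi(\sigma')/\pi(\sigma))^{1/m}\ge1$. Now apply (4).

b) By a), the function $t'\mapsto(x(t)/\sigma(t))^T\sigma(t')$ is maximal at $t'=t$. This gives the first identity. With $\rho=1-\zeta(x)$, we have $\dot\sigma=\rho\dot x+\dot\rho(x-\bar e)$. Where $\zeta=0$, the function $\rho$ is maximal, so $\dot\rho=0$. Where $\zeta>0$, the product $\pi(\sigma)$ is locally constant, so $(\bar e/\sigma)^T\dot\sigma=0$. In both cases,
$$\rho\,(\dot x/\sigma)^T\dot\sigma=(\dot\sigma/\sigma)^T\dot\sigma\ge|\dot\sigma|^2.\qquad\blacksquare$$

Part a) says that $\phi(x)$ maximizes the log-likelihood $\sum_jx_j\log\sigma_j$ over $K$. This agrees with the reading of reward-weighted learning as an EM algorithm in [18].

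**Theorem 5.1 (Convergence):** *Let each agent $i$ use the product rule of some size $\lambda_i\in(0,1)$, with set $K_i$. In every potential game and from every initial state, the following hold almost surely.*

*a) The potential $f(\sigma(k))$ converges.*

*b) Every limit point $\sigma$ of $\sigma(k)$ is a Nash equilibrium of the game restricted to $\mathbf K=\prod_iK_i$. In particular, play is expedient, and*
$$u_i(\sigma)\ge(1-\lambda_i)\max_jU_{ij}(\sigma)+\lambda_i\,\bar e^TU_i(\sigma).$$

*c) If $\nu>2/3$, then $x(k)$ converges.*

*Proof:* *Step 1: A Lyapunov function.* By (5),
$$U_i=g_i/\sigma_i+u_i\,x_i/\sigma_i.\tag{6}$$
Hence (1) and Lemma 5.1 give, along any Lipschitz curve $x(t)$,
$$\frac d{dt}f(\phi(x))=\sum_i(g_i(x)/\sigma_i)^T\dot\sigma_i.\tag{7}$$
Along solutions of $\dot x=g(x)$, the right side is at least $|\dot\sigma|^2$. Differentiating $g_i=\sigma_i\circ U_i(\sigma)-u_i(\sigma)x_i$ along a solution gives $\dot g_i=-u_ig_i+O(|\dot\sigma|)$. Since payoffs are positive,
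$$\frac d{dt}|g|^2\le-c|g|^2+C|\dot\sigma|^2.$$
For small $c_0>0$, the function $V(x)=c_0|g(x)|^2-f(\phi(x))$ therefore satisfies $\dot V\le-c|g|^2$. Also, the entries of $\sigma$ are bounded away from zero, so integrating (7) along a segment gives
$$|V(y)-V(x)|\le C(|g(x)|+|y-x|)\,|y-x|.\tag{8}$$

*Step 2: Parts a) and b).* Let the projection be inactive from time $k_0$ on. Let $k_{l+1}$ be the first index with $\sum_{k_l\le k<k_{l+1}}\epsilon(k)\ge1$. Put $z_l=x(k_l)$, $\Lambda_l=|g(z_l)|$ and
$$w_l=\epsilon(k_l)+\max_{k_l\le j<k_{l+1}}\Big|\sum_{k=k_l}^j\epsilon(k)\xi(k)\Big|.$$
Doob's inequality gives $\mathbb Ew_l^2\le C\sum_{k_l\le k<k_{l+1}}\epsilon(k)^2$, so $\sum_lw_l^2<\infty$ almost surely. Since $g$ is Lipschitz, $|g(\Phi_tz_l)|$ stays within constant factors of $\Lambda_l$ for $t\le2$. Proposition 4.1 and (8) now yield
$$V(z_{l+1})\le V(z_l)-c\Lambda_l^2+C_0w_l^2,\qquad\max_{k_l\le k\le k_{l+1}}|x(k)-z_l|\le C(\Lambda_l+w_l).\tag{9}$$
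As $V$ is bounded, $V(z_l)$ converges and $\Lambda_l\to0$. Thus $g(x(k))\to0$, and $f(\sigma(k))$ has a limit $f^*$.

At a limit point, (6) and Lemma 5.1a give $\sigma'^TU_i\le u_i$ for all $\sigma'\in K_i$. The set $K_i$ contains $\bar e$ and each $(1-\lambda_i)e_j+\lambda_i\bar e$. This proves b).

*Step 3: Part c).* We have $\mathbb Ew_l^2\le C\epsilon(k_l)$. This is $O(l^{-\nu/(1-\nu)})$ for $\nu<1$ and exponentially small for $\nu=1$. Since $\nu>2/3$, there is $s>1$ with $\sum_ll^sw_l^2<\infty$ almost surely. Hence $\sum_lw_l<\infty$ and $r_l:=\sum_{j\ge l}w_j^2=O(l^{-s})$.

By (9), $D_l=V(z_l)+f^*+C_0r_l$ decreases to zero, and $D_l-D_{l+1}\ge c\Lambda_l^2$. By (6) and Lemma 5.1a, $\operatorname{dist}(\nabla f(\sigma),N_{\mathbf K}(\sigma))\le C|g(x)|$. Cover the limit set of $\sigma(k)$ by finitely many neighborhoods from Proposition 4.2. For large $l$, we obtain $D_l^\theta\le C(\Lambda_l+r_l^\theta)$, where $\theta\in(1/2,1)$ may be increased so that $\theta s>1$. By concavity,
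$$D_l^{1-\theta}-D_{l+1}^{1-\theta}\ge\frac{c\Lambda_l^2}{\Lambda_l+r_l^\theta}\ge c(\Lambda_l-r_l^\theta).$$
This also holds if $D_l=0$, since then $\Lambda_l=0$. So $\sum_l\Lambda_l<\infty$, and $x(k)$ converges by (9). ■

## VI. NEGATIVE WORK UNDER OTHER PERTURBATIONS

Fix a perturbation function $\zeta$ of size $\lambda$ on $\Delta(m)$. An *input* is a bounded measurable map $U:[0,T]\to\mathbb R^m_+$. Its *response* solves $\dot z=G(z,U(t))$ with $z(0)=e_1$, and its *work* is
$$\int_0^TU(t)^T\frac d{dt}\phi(z(t))\,dt.$$
By (1), the work is the agent's contribution to the change in potential. Replacing $U(t)$ by $cU(ct)$ preserves the path and multiplies the work by $c$.

**Proposition 6.1 (Rigidity):** *If no input has negative work, then $\zeta=\zeta^\star$.*

*Proof:* Let $x$ be an interior point at which $\phi$ is differentiable. We first show that
$$(x/\phi(x))^TD\phi(x)\,w=0\quad\text{whenever }\mathbf 1^Tw=0.\tag{10}$$
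Suppose that this fails for some $w$, and let $U=(x+tw)/\phi(x)$. Then $G(x,U)=tw$. For small $t$ of suitable sign, $U>0$ and $U^TD\phi(x)G(x,U)<0$. Applying $U$ for a short time from the state $x$ therefore does negative work.

To reach $x$ from $e_1$, choose $y\in\Delta(m)$ such that $x$ lies strictly between $e_1$ and $y$. The input $y/\phi(z)$ produces $\dot z=y-z$, so it reaches $x$ in finite time. It is bounded, because $\phi>0$ on the segment $[e_1,x]$. Slowing this first stage makes its work arbitrarily small. The total work is then negative, a contradiction.

By Rademacher's theorem, (10) holds almost everywhere. By (4), it says that $\log\pi(\phi(x))$ has zero derivative almost everywhere on the relatively open set $\Omega=\{\zeta>0\}$, where it is locally Lipschitz. So $\pi\circ\phi$ equals a constant $c'>0$ on each component $\Omega'$ of $\Omega$.

Since $\zeta<1$, only $\bar e$ is mapped to $\bar e$. Hence $c'<\pi(\bar e)$ and $\bar e\notin\Omega'$. It follows that $\pi(x)<c'$ on $\Omega'$. On the relative boundary of $\Omega'$ we have $\zeta=0$, so $\pi(x)=c'$. Thus $\Omega'$ is a component of $\{\pi<c'\}$.

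Every such component contains a vertex: move away from $\bar e$ to a face, and then along the face. Evaluating at that vertex gives $c'=\pi_\lambda$. As all vertices lie in $\Omega$, we get $\Omega=\Delta(m)\setminus K$, with $\pi\circ\phi=\pi_\lambda$ there. This determines $\zeta=\zeta^\star$. ■

## VII. OSCILLATION UNDER OTHER PERTURBATIONS

In this section all agents use the same function $\zeta\ne\zeta^\star$. We build a game with three groups. Groups $A$ and $B$ form a two-bit counter whose steps raise the potential. Once per turn, group $S$ does enough negative work to bring the potential back down. Each turn ends with all agents near $e_1$, which erases accumulated errors.

### A. Agents driven by a scalar force

For $y\in\mathbb R$, let $I(y)=y^+e_1+y^-(\mathbf 1-e_1)$. Under the input $I(y)$, the first coordinate of a state obeys
$$\dot x_1=y^+\phi_1(x)(1-x_1)-y^-(1-\phi_1(x))x_1.\tag{11}$$
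Since $\phi_1(x)\ge x_1/m$, equations (11) and (5) give
$$\dot x_1\ge\frac ym\,x_1(1-x_1)\ \text{ if }y\ge0,\qquad\dot x_1\ge-|U|_\infty x_1\ \text{ under any input }U.\tag{12}$$

Define the *signal* $h(x)=\phi_1(x)-1/m=(1-\zeta(x))(x_1-1/m)$. There are constants $0<c_1\le c_2$ and $0<h_0<h(e_1)$ such that, under $I(y)$,
$$|\dot h|\le c_2|y|,\qquad y\dot h\ge c_1y^2\ \text{ when }|h|\le h_0.\tag{13}$$
Indeed, $\dot h=(1-\zeta)\dot x_1+O(|y||h|)$, the factor $1-\zeta$ is bounded below, and $\dot x_1=y(m-1)/m^2+O(|y||h|)$. Put
$$t_0=\frac{h_0}{2c_2},\qquad h_1=\frac{c_1t_0}2,\qquad\delta=\frac{c_1^2h_0}{12c_2^2}.$$
Then $5\delta\le h_0/2$, $3\delta\le h_1$ and $2\delta/c_1\le h_1/c_2$.

Let $\Psi_\tau$ be the semiflow for $y=-1$, and let $\gamma(\tau)=h(\Psi_\tau e_1)$. Since $\lambda>0$, we have $\max\phi_1<1$, so $x_1\to0$ under $\Psi$. By (13), $\gamma$ passes once through $[0,h_0]$, with slope in $[-c_2,-c_1]$. Define $\tau_4<\tau_3$ by $\gamma(\tau_j)=j\delta$.

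**Lemma 7.1 (An input timed by the signal):** *There is a smooth $v:\mathbb R\to\mathbb R^m_+$, compactly supported in $(3\delta,4\delta)$, such that the input $v(\gamma(\tau))$ on $[\tau_4,\tau_3]$ has work $W<0$.*

*Proof:* By Proposition 6.1 and rescaling, some input $U$ on $[\tau_4,\tau_3]$ has negative work. Approximate $U\circ\gamma^{-1}$ in $L^1$ by uniformly bounded functions $v_j$ of the required kind. Since $\gamma$ is bi-Lipschitz on this interval, $v_j\circ\gamma\to U$ in $L^1$. By Gronwall's inequality, the responses $z_j$ converge uniformly to the response of $U$. The derivatives of $\phi(z_j)$ are uniformly bounded, so they converge weak-$*$. Hence the works converge. ■

Let $z$ be the response to this input. Define the Lipschitz curve $s^\circ$ on $[3\delta,4\delta]$ by $s^\circ(\gamma(\tau))=\phi(z(\tau))$, and extend it by constants. For $b\in\mathbb R$ and $s\in\mathbb R^m$, set
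$$H(b,s)=v(b)^Ts+\int_b^{4\delta}v'(t)^Ts^\circ(t)\,dt.$$
Its partial derivative in $b$ is $H_b=v'(b)^T(s-s^\circ(b))$. We have $H=0$ for $b\ge4\delta$. Integration by parts gives $H=W$ for $b\le3\delta$. Fix an integer $\mu\ge18/|W|$.

### B. An idealized system

Groups $A$ and $B$ have $N$ agents each, and $S$ has $\mu N$ agents. Define $\ell(\sigma)=(a,b,s)$ by
$$a=\frac1N\sum_{i\in A}\sigma_{i1}-\frac1m,\qquad b=\frac1N\sum_{i\in B}\sigma_{i1}-\frac1m,\qquad s=\frac1{\mu N}\sum_{i\in S}\sigma_i.$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$. The two bits are $p=\chi(a)$ and $q=\chi(b)$. For parameters $\eta_1,\eta_2\in(0,1]$, define $\psi$ by $\psi(0)=0$ and $\psi'(a)=1-(1-\eta_2)\chi(a-2\delta)$. Let
$$F=(\eta_1p+p-1)b+(1-q)a-q\psi(a)+5[pq+(1-p)(3-q)]+ps_1+\mu(1-p)H(b,s).$$
Its partial derivatives are
$$F_a=1-q-q\psi'(a)+\chi'(a)\big[(1+\eta_1)b+s_1+5(2q-3)-\mu H\big],$$
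$$F_b=\eta_1p+p-1+\chi'(b)\big[5(2p-1)-a-\psi(a)\big]+\mu(1-p)H_b.$$
Since $|a|,|b|,|\psi(a)|\le1$ and $0\le s_1\le1$, we obtain:

- **(F1)** If $b\ge4\delta$, then $F_a\le-\psi'(a)$ and $F_b=\eta_1p+p-1$.
- **(F2)** If $a\le\delta$, then $F_a=1-2q$ and $F_b\le-1+\mu H_b$, with equality when $b\ge2\delta$.
- **(F3)** If $b\le\delta$, then $F_a\ge1$ and $F_b=\eta_1p+p-1$.
- **(F4)** If $a\ge2\delta$, then $F_a=1-q-q\psi'(a)$ and $F_b\ge\eta_1$.

Assign the nonnegative inputs
$$\hat U_i=I(F_a)\ \ (i\in A),\qquad\hat U_i=I(F_b)\ \ (i\in B),\qquad\hat U_i=\frac{\nabla_sF}\mu=\frac p\mu e_1+(1-p)v(b)\ \ (i\in S).$$
The *idealized system* is $\dot x_i=G(x_i,\hat U_i(\ell(\phi(x))))$. Its field is bounded and Lipschitz in the norm $\max_i|x_i|$, uniformly in $N$, $\eta_1$ and $\eta_2$. Let $\mathcal N_r=\{x:x_{i1}\ge1-r\text{ for all }i\}$.

**Lemma 7.2 (One turn):** *There are $r,\eta_1,\eta_2,T>0$, independent of $N$, with the following properties.*

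*a) On $\mathcal N_r$, every agent has $h(x_i)>4\delta$, and $F\le7$.*

*b) Every solution that starts in $\mathcal N_r$ or at the uniform profile lies in $\mathcal N_{r/2}$ at some time in $[1,T]$.*

*c) Before that time, every solution that starts in $\mathcal N_r$ visits a point where $F\ge8$.*

*Proof:* For small $r$, we have $h(x_i)>4\delta$ on $\mathcal N_r$. There $p=q=1$ and $F=\eta_1b-\psi(a)+5+s_1\le7$, which is a). Note also that $F=10-b-\psi(a)\ge8$ when $a\le\delta$ and $b\ge4\delta$.

*Step 1: A reference solution.* Start the agents of $A$ at $\Psi_{\tau_3}e_1$, so that $a=3\delta$, and all others at $e_1$. Agents of the same group remain identical, so (13) applies to $a$ and $b$.

While $b\ge4\delta$, (F1) gives $|F_b|\le1$. Hence $b\ge h_0/2\ge5\delta$ on $[0,t_0]$. Also by (F1), while $b\ge4\delta$, the signal $a$ falls at rate at least $c_1$ until it reaches $-h_0$, and it does not rise above that level afterwards. So $a=0$ and $b\ge5\delta$ at some time in $[0,t_0]$, and $a(t_0)\le-h_1$.

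During this stage $p$ is nonincreasing, so $F_b$ changes sign once, from positive to negative. The state $e_1$ is stationary under inputs proportional to $e_1$. Therefore $B$ follows the path $\Psi_\tau e_1$ and reaches $\Psi_{\tau_4}e_1$ with $S$ still at $e_1$.

Next, let $B$ continue along $\Psi$ and let $S$ follow the response $z$. Then $s=s^\circ(b)$ and $H_b=0$, so (F2) gives $F_a=F_b=-1$ until $b=2\delta$. This motion solves the equations, so by uniqueness it is the solution. It keeps $a\le-h_1$. By (F2), $b$ then reaches $0$ within time $2\delta/c_1\le h_1/c_2$. During that time $|F_a|\le1$, which keeps $a\le0$.

The time at which $b=0$ is bounded independently of $N,\eta_1,\eta_2$. By (12), all agents then have $x_{i1}\ge2\kappa$, for some $\kappa\in(0,1/m)$ independent of these parameters. Define
$$\mathcal M=\{x:\ x_{i1}\ge\kappa\text{ for all }i,\ \ h(x_i)\le\delta/2\text{ for all }i\in B\}.$$
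This set contains the uniform profile.

*Step 2: From $\mathcal N_r$ to $\mathcal M$.* Start anywhere in $\mathcal N_r$. While $a\ge3\delta$, groups $B$ and $S$ receive positive multiples of $e_1$, so they keep $x_{i1}\ge1-r$. Then $F_a=-\psi'(a)\in[-1,-\eta_2]$. The agents of $A$ thus satisfy $x_i(t)=\Psi_{\tau(t)}x_i(0)$, with a common time change for which $\dot\tau\ge\eta_2$.

As $r\to0$, the first value of $\tau$ at which $a=3\delta$ tends to $\tau_3$. The profile at that moment tends to the initial point of Step 1, uniformly in $N,\eta_1,\eta_2$. By Gronwall's inequality, we can fix $r$ independently of these parameters so that the solution goes on to visit $\{a\le\delta,\ b\ge4\delta\}$ and then $\mathcal M$. This takes time at most $C/\eta_2$.

*Step 3: From $\mathcal M$ to $\mathcal N_{r/2}$.* Choose $T_0\ge1$ so that $\dot y=y(1-y)/m$ carries $\kappa$ above $1-r/4$ in time $T_0$. Choose $\eta_1\le1/\mu$ with $c_2\eta_1T_0<\delta/2$.

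While $b\le\delta$, (F3) gives $-1\le F_b\le\eta_1$. By (13), an agent of $B$ with signal in $[0,h_0]$ then has $\dot h\le c_2\eta_1$. So $b<\delta$ throughout $[0,T_0]$. On this interval $F_a\ge1$, and $S$ receives a nonnegative multiple of $e_1$. By (12), at time $T_0$ the agents of $A$ have $x_{i1}\ge1-r/4$, and all others have $x_{i1}\ge\kappa e^{-T_0}$.

Choose $T_1$ so that $\dot y=\eta_1y(1-y)/m$ carries $\kappa e^{-T_0}$ above $1-r/2$ in time $T_1$. Then choose $\eta_2$ with $\eta_2T_1\le r/4$. While $a\ge4\delta$, (F4) gives $F_a\ge-\eta_2$. Hence the agents of $A$ keep $x_{i1}\ge1-r/2$ on $[T_0,T_0+T_1]$, and $a>4\delta$ there. Meanwhile $B$ and $S$ receive inputs $ye_1$ with $y\ge\eta_1$. By (12), the solution lies in $\mathcal N_{r/2}$ at time $T_0+T_1$. ■

### C. Passage to a finite game

**Theorem 7.1 (Oscillation):** *Let $\zeta\ne\zeta^\star$ be a perturbation function of size $\lambda$ on $\Delta(m)$, let $\nu\in(1/2,1]$, and let $\varepsilon>0$. There is a potential game, with $m$ actions per agent and payoffs in $(0,1)$, with the following property. If all agents use $\zeta$ and start at $\bar e$, then with probability at least $1-\varepsilon$ the potential $f(\sigma(k))$ has no limit and play is not expedient.*

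*Proof:* Fix the parameters of Lemma 7.2. Let $\alpha^i$ be the profile $\alpha$ with $\alpha_i$ replaced by the zero vector. Let $d_i$ be $(F_a)^-$, $(F_b)^-$ or $0$, according as $i$ belongs to $A$, $B$ or $S$. For a scale $\omega>0$, define
$$R_i(\alpha)=\omega\Big(N\big[F(\ell(\alpha))-F(\ell(\alpha^i))\big]+d_i(\ell(\alpha^i))+N^{-1/2}\Big).$$
This game has the potential $f(\alpha)=\omega NF(\ell(\alpha))$. Below, implied constants depend on neither $N$ nor $\omega$. Since $\nabla F$ is Lipschitz on bounded sets,
$$R_i(\alpha)/\omega=\alpha_i^T\hat U_i(\ell(\alpha^i))+N^{-1/2}+O(1/N).$$
So the payoffs lie in $(0,1)$ for large $N$ and small $\omega$, and the projection in (2) is never active. The actions are independent, so $\mathbb E|\ell(\alpha)-\ell(\sigma)|=O(N^{-1/2})$. Uniformly in $\sigma$, it follows that
$$\frac{U_i(\sigma)}\omega=\hat U_i(\ell(\sigma))+O(N^{-1/2}),\qquad\frac{f(\sigma)}{\omega N}=F(\ell(\sigma))+O(N^{-1/2}).\tag{14}$$

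Thus (2) has the form of Proposition 4.1 for the idealized field. The steps are $\omega\epsilon(k)$, the bias is $O(N^{-1/2})$, and the martingale differences are bounded. Given $N$, take $\omega\le N^{-1/2}$ so small that, with probability at least $1-\varepsilon$, all partial sums of the weighted noise have norm at most $N^{-1/2}$. This is possible by Doob's inequality, because $\sum_k\epsilon(k)^2<\infty$.

On this event the process, restarted at any step, stays within $O(N^{-1/2})$ of the idealized solution for a time $T+1$. For large $N$, Lemma 7.2 and induction show that it visits $\mathcal N_r$ infinitely often, and that $F\ge8-O(N^{-1/2})$ infinitely often. Since $F\le7$ on $\mathcal N_r$, (14) shows that $f(\sigma(k))$ has no limit.

Finally, $F_a=-\eta_2$ on $\mathcal N_r$. At each visit, every $i\in A$ therefore has, for large $N$,
$$u_i-\bar e^TU_i=\omega\big(-\eta_2h(x_i)+O(N^{-1/2})\big)\le-\omega\eta_2\delta.\qquad\blacksquare$$

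### D. The characterization

**Theorem 7.2 (Uniqueness of the product rule):** *Fix $m\ge2$, $\lambda\in(0,1)$ and $\nu\in(1/2,1]$. Let all agents use a perturbation function $\zeta$ of size $\lambda$ on $\Delta(m)$. The following are equivalent, where "always" means almost surely, from every initial state, in every potential game with positive payoffs and $m$ actions per agent.*

*a) $\zeta$ is the product rule $\zeta^\star$.*

*b) The potential $f(\sigma(k))$ always converges.*

*c) Play is always expedient.*

*If $\nu>2/3$, they are also equivalent to:*

*d) The state $x(k)$ always converges.*

*Proof:* Theorem 5.1 shows that a) implies the other statements. Theorem 7.1 shows that each of b) and c) implies a). By continuity, d) implies b). ■

## VIII. SPECIALIZATION TO CONSTANT AND QUADRATIC PERTURBATIONS

The game of Theorem 7.1 depends on $\zeta$. For the functions of [1] and [3], one small game suffices. It uses drift along a set of equilibria, a mechanism studied in [19]. There are six agents with actions $\alpha_i\in\{0,1\}$ and payoffs
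$$\begin{aligned}R_1&=\tfrac14+(1-\alpha_1)\alpha_3+\alpha_1\alpha_4,&R_2&=\tfrac14+(1-\alpha_2)\alpha_5+\alpha_2\alpha_6,\\R_3&=3(2-\alpha_2)-(1+\alpha_1)\alpha_3,&R_4&=3(1+\alpha_2)-(2-\alpha_1)\alpha_4,\\R_5&=3(1+\alpha_1)-(1+\alpha_2)\alpha_5,&R_6&=3(2-\alpha_1)-(2-\alpha_2)\alpha_6.\end{aligned}$$
For $i\ge3$, write $R_i=P_i-L_i\alpha_i$, with $P_i\in[3,6]$ and $L_i\in[1,2]$. Then $f=-\sum_{i\ge3}L_i\alpha_i$ is a potential. The game has a whole face of Nash equilibria, so it lies outside the assumptions of [1].

**Proposition 8.1 (Almost sure non-convergence):** *In this game, let all agents use $\zeta\equiv\lambda$, or let all use (3) with a fixed $\beta$. For all sufficiently small $\lambda>0$, every $\nu\in(1/2,1]$ and every initial state, $x(k)$ almost surely has no limit.*

*Proof:* Let $x_i\in[0,1]$ now denote the weight on action 1, and write $\zeta=\lambda\hat\zeta$. Then
$$g_i=\sigma_i(1-\sigma_i)\,\partial_if(\sigma)+\lambda\hat\zeta(x_i)(\tfrac12-x_i)\,u_i(\sigma).$$
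Almost surely, any limit of $x(k)$ is a zero of $g$, because $\sum_k\epsilon(k)\xi(k)$ converges and $\sum_k\epsilon(k)=\infty$.

At a zero, $\partial_if\le-1$ forces $x_i<1/2$ for $i\ge3$, and then $x_i\le\sigma_i\le6\lambda$. Put $x_i=\lambda w_i$ for these agents. Uniformly for bounded $w$,
$$\begin{aligned}\dot w_i&=P_i/2-(w_i+\tfrac12)L_i+O(\lambda),\\\dot x_1/\lambda&=x_1(1-x_1)(w_4-w_3)+\hat\zeta(x_1)(\tfrac12-x_1)/4+O(\lambda),\end{aligned}\tag{15}$$
and likewise for $x_2$, with $w_6-w_5$. Here $P_i$ and $L_i$ are evaluated at $(x_1,x_2)$.

Set $\lambda=0$ on the right, eliminate $w$ by $\dot w=0$, and put $y_i=x_i-\frac12$. The reduced field is
$$\Big(M(y_1)(y_1+y_2)-\tfrac14\hat\zeta(x_1)y_1,\ \ M(y_2)(y_2-y_1)-\tfrac14\hat\zeta(x_2)y_2\Big),\qquad M(y)=\frac{9(1-4y^2)}{2(9-4y^2)}.$$
It has no zero with $|y_i|=1/2$. Let $J_i=\hat\zeta(x_i)/(4M(y_i))\ge0$, which is nondecreasing in $|y_i|$. A zero satisfies $y_2=(J_1-1)y_1$ and $y_1=(1-J_2)y_2$. If $y\ne0$, then $(J_1-1)(J_2-1)=-1$. The case $J_1<1<J_2$ gives $|y_1|<|y_2|=(1-J_1)|y_1|$, which is impossible. The other case is symmetric. So $y=0$ is the only zero, and there $w_i=1$. The reduced Jacobian at this zero has eigenvalues $(1\pm\mathrm i)/2-\hat\zeta(1/2)/4$, with positive real part.

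Near this point the right sides of (15) are polynomials in $(x_1,x_2,w,\lambda)$. By compactness and the implicit function theorem, $g$ has exactly one zero $x^*$ for small $\lambda$, and it is interior. Four eigenvalues of $Dg(x^*)$ tend to $-3/2$. By the Schur complement formula, the other two, divided by $\lambda$, tend to those of the reduced Jacobian. Hence $x^*$ is hyperbolic and linearly unstable.

Given a unit direction, consider the action profile that has $\alpha_i=1$ exactly where the direction is positive. Near $x^*$, its probability is bounded below. So is the component of the resulting noise in that direction, uniformly over directions. Proposition 4.3 completes the proof. ■

## IX. CONCLUSIONS

For a given number of actions and a given size, the product rule is the only Lipschitz local perturbation under which reward-inaction learning makes the potential converge in all potential games with positive payoffs. It is also the only one under which agents in all such games eventually do no worse than chance. For $\nu>2/3$, it is the only one under which the state always converges. We have not determined whether the state always converges under the product rule when $1/2<\nu\le2/3$.
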